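# Multicommodity Mean-Standard Deviation Flows and Cone Programs Have No Strongly Polynomial Algorithm Based on Field Operations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimum cost flow problem in which several commodities share a network with independent random arc costs, and each is charged its mean cost plus a multiple of its standard deviation. We consider algorithms that reach their input only through addition, subtraction, multiplication, division, and comparison. We prove, with no complexity assumption, that no such algorithm is strongly polynomial, even if it only has to compare the optimal cost, or the optimal load on one arc, with a threshold. When intermediate numbers have polynomial size, $k$ commodities on two parallel arcs require $2^{\Omega(k)}$ operations, and $2k$ commodities on $O(kd)$ arcs require $d^{\Omega(k)}$. When the sizes are unrestricted, the same bounds follow from the $\tau$-conjecture of Shub and Smale. The bounds survive calls to exact linear and convex quadratic programming solvers. The exponential bounds also hold, under the same conditions, for second-order cone feasibility, semidefinite feasibility, and single-commodity flows with convex cubic costs. Algorithms that round, read numerators and denominators, or take unlimited square roots are not covered.

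## 1 INTRODUCTION

An algorithm is strongly polynomial if its number of arithmetic operations is polynomial in the number of input values and its intermediate numbers have polynomial size. Tardos [18] gave such an algorithm for the minimum cost flow problem. Végh [20] extended the guarantee to separable convex quadratic costs, which covers the mean-variance model of Boyles and Waller [4]. Cui, Li, and Miao [6] extended it further to multicommodity quadratic flows. A strongly polynomial algorithm for general linear programming has recently been announced by OpenAI, as reported in [21].

Gokalp, Boyles, and Unnikrishnan [7] replace the variance by the standard deviation, which has the same units as the mean. They solve the resulting mean-standard deviation minimum cost flow (MSDMCF) problem through a sequence of mean-variance problems, and they remark that they know of no strongly polynomial algorithm for it. Atamtürk and Gómez [1] use a related reduction over general polyhedra. With several classes of users, the objective has one standard deviation per class. It is natural to ask whether strong polynomiality extends to this model, and to the second-order cone and semidefinite programs that contain it.

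Optimal solutions of such programs can have exponentially large algebraic degree [11] and need not be expressible by radicals [2]. These facts concern writing a solution down. Similarly, Hochbaum's impossibility theorem for polynomial arc costs [8] concerns approximating an irrational solution. None of these results prevents an algorithm from answering a yes-or-no question, such as whether a capacity is binding.

Less is known about decision problems. Ramana [13] placed semidefinite feasibility in both NP and co-NP in the real-number model of Blum, Shub, and Smale [3]. Porkolab and Khachiyan [12] obtained polynomial operation counts when the number of variables or the matrix order is fixed. Tarasov and Vyalyi [17] showed that semidefinite feasibility is at least as hard as comparing numbers given by arithmetic circuits, but that task is easy when arithmetic has unit cost. Tiwari [19] compares sums of square roots of integers in polynomially many unit-cost operations, with a count that depends on the bit length. To our knowledge, it has remained open whether a count polynomial in the dimensions alone is possible for these problems.

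In this paper, we give a negative answer for algorithms based on field operations and comparisons. It is unconditional for strongly polynomial algorithms. For the real-number model, where the size of numbers is unrestricted, it follows from either of two conjectures of Shub and Smale [15].

The closest earlier arguments come from algebraic complexity. It is standard that a decision procedure must test a polynomial vanishing on the boundary of the set being decided. Cucker, Shub, and Smale [5] use this to separate classes in Koiran's weak model [9], which restricts the degrees of the polynomials computed. Shub and Smale [15] use a related argument to connect computation over the complex numbers with integer roots and factorials. A strongly polynomial algorithm is not subject to a degree restriction, since it may reserve high-degree tests for very long inputs. It can also use order comparisons, which make the problem in [15] easy. Our argument handles both possibilities.

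The rest of the paper proceeds as follows. Section 2 states the problems and constructs the hard instances. Section 3 proves the lower bounds. Section 4 extends them to other convex programs, and Section 5 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Problem formulation

Consider a directed network with $m$ arcs. Arc $e$ has capacity $u_e$ and a random unit cost with mean $\mu_e$ and variance $v_e\ge0$. The costs are independent. Commodity $i$ has an origin, a destination, a demand $b_i$, and a weight $\bar\lambda_i>0$. The multicommodity MSDMCF problem is

$$
\begin{aligned}
\min\quad&\sum_i\Big(\boldsymbol\mu^T\mathbf x^i+\bar\lambda_i\sqrt{\textstyle\sum_e v_e(x^i_e)^2}\Big)\\
\text{s.t.}\quad&\mathbf x^i\ge\mathbf 0\text{ routes }b_i\text{ units from the origin of }i\text{ to its destination}\quad\forall i\\
&\textstyle\sum_i\mathbf x^i\le\mathbf u .
\end{aligned}\tag{1}
$$

This is a convex program. We study two questions about it, each with a threshold as part of the input.

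- **COST.** Is the optimal value at most the threshold?
- **LOAD.** Does some optimal solution place a total flow of at most the threshold on a designated arc?

An *algorithm* reads the input numbers and the constants $0$ and $1$, applies $+,-,\times,\div$, and branches on comparisons. Reading a number counts as an operation. The *size* of a rational number is the total binary length of its numerator and denominator in lowest terms. The size $L$ of an instance is the sum of the sizes of its numbers.

As in [20], an algorithm is *strongly polynomial* if its operation count is polynomial in the number of inputs and, on rational instances, all of its numbers have size polynomial in $L$. A *real-number algorithm* has no size restriction and may use a fixed finite set of real constants. We only require correctness on rational instances.

For an integer or a polynomial $f\in\mathbb Z[t]$, let $\tau(f)$ be the least number of additions, subtractions, and multiplications that produce $f$ from $1$ and $t$. Our conditional results use the following statements of Shub and Smale [15]. The second is Smale's fourth problem [16].

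**Factorial hypothesis.** There are no nonzero integers $M_n$ with $\tau(M_n\,n!)\le(\log n)^{O(1)}$.

**$\tau$-conjecture.** There is a constant $a$ such that every nonzero $f\in\mathbb Z[t]$ has at most $(1+\tau(f))^a$ integer roots.

### 2.2 Proposed approach

We generate instances from a table of numbers. The answer depends on the sum of the first entries of the rows, but the instance does not change when a row is permuted. An algorithm must compute some quantity that vanishes when the threshold equals this sum. By symmetry, that quantity also vanishes for every other choice of one entry per row. Modulo a small prime, these choices cover a constant fraction of all residues. The algorithm therefore computes numbers with exponentially many prime factors.

Our main contributions, all in the model of Section 2.1, are the following:

1. We prove that neither COST nor LOAD has a strongly polynomial algorithm. For LOAD with numbers of polynomially bounded size, the exponent of the running time must grow linearly with the number of commodities.
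2. We prove the same bounds for real-number algorithms under the $\tau$-conjecture, and superpolynomial bounds under the factorial hypothesis.
3. We show that exact solvers for mean-variance subproblems do not remove these obstacles, and we transfer the exponential and superpolynomial bounds to cone programs and cubic cost flows.

### 2.3 Relevance to symmetric families

Let $k\ge1$, $d\ge2$, and $D=d^k$. For a $k\times d$ table $\rho$ and a choice $J\in\{1,\dots,d\}^k$, write

$$
s_J(\rho)=\sum_{i=1}^k\rho_{i,J_i},\qquad s(\rho)=\sum_{i=1}^k\rho_{i1}.
$$

A *$(k,d)$-family* for a decision problem consists of a box $U\subset\mathbb R^{k\times d}$ and instances

$$
I(\rho,t)=\big(\Phi(\rho),\;t+\phi(\rho)\big).
$$

These have $N\ge kd$ numerical entries and a fixed discrete structure, and they satisfy three conditions.

- **(F1) Symmetry.** The entries of $\Phi$ and $\phi$ are rational functions that are invariant under permutations within each row of $\rho$.
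- **(F2) Threshold.** For rational $\rho\in U$ and rational $t$ with $|t-s(\rho)|\le1$, $I(\rho,t)$ is a valid instance. The answer is yes at $t=s(\rho)$, and no at some values of $t$ arbitrarily close to $s(\rho)$.
- **(F3) Size.** The box has nonempty interior and dyadic endpoints. The entries of $\Phi$ and $\phi$ are quotients of integer polynomials whose denominators do not vanish on $U$. The number $N$, the degrees, and the sizes of the coefficients and endpoints are bounded by a fixed polynomial in $kd$.

One polynomial serves in (F3) for all families in this paper, so we treat it as absolute.

**Proposition 1.** *COST with $k$ commodities on two parallel arcs has a $(k,2)$-family.*

*Proof.* Give the arcs means $0$ and $2$, and give both variance $2$ and capacity $2k$. Let $U$ be defined by $\rho_{i1}\in[6,7]$ and $\rho_{i2}\in[1,2]$, and set

$$
b_i=\frac{\rho_{i1}\rho_{i2}}{\rho_{i1}+\rho_{i2}},\qquad
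\bar\lambda_i=\frac{\rho_{i1}^2+\rho_{i2}^2}{2\rho_{i1}\rho_{i2}} .
$$

On $U$ we have $b_i<2$, so the capacities never bind, and $\bar\lambda_i\ge5/3$.

Write the two flows of commodity $i$ as $b_i(1+z)/2$ and $b_i(1-z)/2$, with $|z|\le1$. Its objective is $b_i(1-z+\bar\lambda_i\sqrt{1+z^2})$. By the Cauchy-Schwarz inequality,

$$
\bar\lambda_i\sqrt{1+z^2}\ \ge\ z+\sqrt{\bar\lambda_i^2-1},
$$

with equality at the feasible value $z=(\bar\lambda_i^2-1)^{-1/2}$. The minimum is therefore

$$
b_i+b_i\sqrt{\bar\lambda_i^2-1}=b_i+\tfrac12(\rho_{i1}-\rho_{i2}).
$$

The optimal value of (1) is thus $s(\rho)+\phi(\rho)$, where $\phi(\rho)=\sum_i\big(b_i-\tfrac12(\rho_{i1}+\rho_{i2})\big)$. With the threshold $t+\phi(\rho)$, the answer is yes exactly when $t\ge s(\rho)$. Conditions (F1) and (F3) can be read from the formulas. $\square$

In this family each commodity contributes one square root. Competition for capacity is more expressive: two commodities can encode a root of an equation of arbitrarily high degree.

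**Proposition 2.** *For all $k\ge1$ and $d\ge2$, LOAD has a $(k,d)$-family on a network with $2k$ commodities and $O(kd)$ arcs.*

*Proof.* We build one gadget for each row $(r_1,\dots,r_d)$ of $\rho$.

*Variances.* Put $z_1=-1$, $z_e=-(e+6)$ for $2\le e\le d$, $z_{d+1}=2$, and $c_{d+1}=-9/4$. Determine $c_1,\dots,c_d$ from the linear system

$$
\sum_{e=1}^{d+1}\frac{c_e}{(r_j-z_e)^2}=0,\qquad j=1,\dots,d. \tag{2}
$$

The appendix gives a box, with dyadic endpoints of size $O(\log d)$, on which this system is nonsingular, $c_1,\dots,c_d>0$, and $0<r_1<1$. Permuting the $r_j$ only permutes the equations, so the $c_e$ are symmetric functions of the row. Cramer's rule gives the bounds in (F3). Define the positive numbers

$$
\alpha_0=\beta_0=1,\qquad
\alpha_e=\frac{c_e}{1-z_e},\quad \beta_e=-\frac{c_e}{z_e}\qquad(1\le e\le d+1).
$$

*Network.* For each $e=0,\dots,d+1$, the gadget has

- an arc $(a_e,a_{e+1})$ of variance $\alpha_e$ and an arc $(a'_{e+1},a'_e)$ of variance $\beta_e$;
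- a shared arc $(g_e,h_e)$ of variance zero;
- connectors $(a_e,g_e)$, $(h_e,a_{e+1})$, $(a'_{e+1},g_e)$, $(h_e,a'_e)$ of variance zero.

All means are zero and all capacities are one. The first commodity travels from $a_0$ to $a_{d+2}$, and the second from $a'_{d+2}$ to $a'_0$. Both have demand one and weight one.

Finally, replace $(a_0,a_1)$ in every gadget by a path $a_0,g^*,h^*,a_1$, whose first and last arcs are connectors. The arc $(g^*,h^*)$ is common to all gadgets and has mean zero, variance one, and capacity $k$. It is the designated arc.

A gadget can be left only from its node $a_0$, which has no incoming arc. Hence no cycle uses the designated arc, and we may discard flow on cycles without changing its load or increasing the objective. Each origin-destination path stays in its own gadget, apart from the first commodity's use of $a_0,g^*,h^*,a_1$. The gadgets can therefore be optimized separately, treating that path as the original arc $(a_0,a_1)$.

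*Optimal flows.* Let $y_e$ be the flow of the first commodity on $(a_e,a_{e+1})$, and $y'_e$ the flow of the second on $(a'_{e+1},a'_e)$. The only arcs leaving

$$
\{a_j,a'_j,g_j:j\le e\}\cup\{h_j:j<e\}
$$

are $(a_e,a_{e+1})$ and $(g_e,h_e)$. The only arcs leaving

$$
\{a_j,a'_j,h_j:j>e\}\cup\{g_j:j\ge e\}
$$

are $(a'_{e+1},a'_e)$ and $(g_e,h_e)$. The first commodity must leave the first set and the second must leave the second. Since the shared arc has capacity one, $y_e+y'_e\ge1$. The objective of the gadget is at least

$$
\Psi(y,y')=\Big(\sum_e\alpha_ey_e^2\Big)^{1/2}+\Big(\sum_e\beta_e{y'_e}^2\Big)^{1/2}.
$$

Conversely, any $y,y'\ge0$ with $y_e+y'_e=1$ for all $e$ is realized by a feasible flow with objective exactly $\Psi(y,y')$.

Put $\theta=r_1$ and $\kappa_e=\big(\theta/\alpha_e+(1-\theta)/\beta_e\big)^{-1}>0$. For $e\ge1$ we have $\kappa_e=c_e/(\theta-z_e)$ and $1/\alpha_e-1/\beta_e=1/c_e$. Equation (2) with $j=1$ therefore says that

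$$
\sum_e\kappa_e^2/\alpha_e=\sum_e\kappa_e^2/\beta_e .
$$

Call this value $S^2$, with $S>0$. The Cauchy-Schwarz inequality gives

$$
\sum_e\kappa_e\ \le\ \sum_e\kappa_e(y_e+y'_e)\ \le\ S\,\Psi(y,y'). \tag{3}
$$

Equality holds throughout exactly when $y_e+y'_e=1$, $y_e=\theta'\kappa_e/\alpha_e$, and $y'_e=\theta''\kappa_e/\beta_e$ for all $e$ and some $\theta',\theta''\ge0$. The pair $(\theta',\theta'')=(\theta,1-\theta)$ satisfies these conditions. It is the only such pair, because the equations for $e=0$ and $e=d+1$ are linearly independent.

Thus $y_0=\theta=r_1$ at every optimum, and the load on the designated arc is $s(\rho)$. The threshold $t$, with $\phi=0$, gives (F2). $\square$

## 3 LOWER BOUNDS

Throughout this section we fix a problem with a $(k,d)$-family. We first identify a test that every algorithm must perform. We then use it to treat numbers of bounded size and numbers of unrestricted size in turn.

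### 3.1 Finding a critical test

A *program* of length $T$ is a sequence of quantities $q_1,\dots,q_T$. The inputs and constants come first, and each later quantity is the sum, difference, product, or quotient of two earlier ones. In particular, $T\ge N\ge kd\ge\log_2D$.

A *certificate* is a program with a prescribed sign in $\{-,0,+\}$ for each quantity, the sign of every divisor being nonzero. An instance *passes* if it produces these signs. The certificate is *sound* if every rational instance that passes is a yes-instance.

A *certificate system of length $T$* is a set of sound certificates, each of length at most $T$, such that every rational yes-instance passes one of them. It is *$c$-bounded*, for $c\ge1$, if the following holds: whenever a rational instance of size $L$ matches the first $l-1$ signs of a certificate, its quantity $q_l$ has size at most $(TL)^c$.

The accepting runs of an algorithm form a certificate system, since an instance with the same signs follows the same branches. If the algorithm is strongly polynomial, the system has polynomial length and is $c$-bounded for a constant $c$.

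Carrying numerators and denominators through the usual rules for fractions, without cancellation, gives polynomials $P_l,Q_l$ in the inputs. They have degree at most $2^T$ and can be computed in $O(T)$ operations without division. Their coefficients are integers if the only constants are $0$ and $1$. By induction, in any field in which the first $l$ steps run without a division by zero,

$$
Q_l\ne0\qquad\text{and}\qquad q_l=P_l/Q_l. \tag{4}
$$

Call $\rho\in U$ *generic* if, for every numerator $P$ of every program of length at most $T$, the rational function

$$
\rho'\longmapsto P\big(I(\rho',s(\rho'))\big)
$$

is either identically zero or nonzero at $\rho$.

For a fixed set of constants there are $2^{O(T\log T)}$ such functions. By (F3), each has a numerator of degree $2^{O(T)}$ over a denominator that does not vanish on $U$. The nongeneric points therefore lie in the zero set of one nonzero polynomial of degree $2^{O(T\log T)}$. In particular, rational generic points exist. We will also use the Schwartz-Zippel bound [14]: a nonzero polynomial of degree $\Delta$ vanishes on at most a fraction $\Delta/M$ of a grid with $M$ values per coordinate.

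**Lemma 1.** *Let $\rho\in U$ be rational and generic, and suppose $I(\rho,s(\rho))$ passes a sound certificate of length at most $T$. Put $f_l(t)=P_l(I(\rho,t))$. Then some $f_l$ is a nonzero polynomial with $f_l(s(\rho))=0$. For every such $l$ and every $J$,*

$$
P_l\big(I(\rho',s_J(\rho'))\big)=0\quad\text{identically in }\rho'. \tag{5}
$$

*Proof.* Suppose there is no such $l$. Then each $f_l$ either vanishes identically or keeps a nonzero sign near $t=s(\rho)$. By (4), the denominators also keep nonzero signs there. So $I(\rho,t)$ passes for all $t$ near $s(\rho)$, contradicting soundness and (F2).

For an index with $f_l(s(\rho))=0$, genericity shows that $P_l(I(\rho',s(\rho')))$ vanishes identically. Now exchange entries $1$ and $J_i$ in each row $i$ of $\rho'$. This changes $s$ into $s_J$, and by (F1) it leaves $\Phi$ and $\phi$ unchanged. Equation (5) follows. $\square$

The next lemma shows that these additional zeros are hard to avoid modulo a small prime. Congruences between rational numbers refer to numbers whose denominators are not divisible by the prime.

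**Lemma 2.** *Let $p\le D$ be prime. Suppose that the entries of $\rho$ are independent and take each residue modulo $p$ with probability at most $2/p$. Suppose also that, given $\rho$, the number $t$ takes each residue with probability at least $1/(2p)$. Then, with probability at least $1/6$, $t\equiv s_J(\rho)\pmod p$ for some $J$.*

*Proof.* If $J\ne J'$, some entry of $\rho$ has coefficient $\pm1$ in $s_J-s_{J'}$. So $s_J\equiv s_{J'}$ with probability at most $2/p$. Let $X$ count the ordered pairs $(J,J')$ with congruent sums, including the pairs with $J=J'$. Then

$$
E[X]\le D+2D^2/p\le3D^2/p .
$$

By the Cauchy-Schwarz inequality, the sums occupy at least $D^2/X$ residues. By Jensen's inequality, they occupy at least $p/3$ residues in expectation. Multiplying by $1/(2p)$ gives the result. $\square$

A uniform choice from at least $p$ consecutive integers satisfies both probability bounds. For odd $p$, this remains true after scaling by a power of two and adding a dyadic number.

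### 3.2 Numbers of polynomial size

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. If a problem has a $(k,d)$-family, then every $c$-bounded certificate system for it with constants $0$ and $1$ has length*

$$
T\ \ge\ d^{\,\gamma k/c^2}.
$$

*Proof.* We find a short instance on which the critical test is performed and has a nonzero result. We then count the prime factors of the numbers computed on that instance.

*Step 1: an instance on the boundary.* Choose the entries of $\rho\in U$ independently and uniformly from equally large sets of consecutive multiples of $2^{-a}$. By (F3) and the Schwartz-Zippel bound, we can take $a=T^{O(1)}$ so that each set has at least $D$ elements and $\rho$ is generic with probability at least $23/24$.

Put $t_0=s(\rho)$. The instance $I(\rho,t_0)$ has size $T^{O(1)}$. For each $\rho$, fix a certificate that this instance passes. All its quantities have size at most an integer $B=T^{O(c)}$, which can be chosen independently of $\rho$. With $H=2^B$, every nonzero quantity has absolute value between $1/H$ and $H$. If $\rho$ is generic, let $l$ be the smallest index given by Lemma 1.

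*Step 2: a small perturbation.* Put

$$
M=24\cdot2^TD,\qquad b=\lceil\log_2M\rceil+(T+1)(3B+2).
$$

Choose $n$ uniformly from $\{1,\dots,M\}$, independently of $\rho$, and set $\eta=n2^{-b}$ and $t_1=t_0+\eta$. Then $\eta\le(4H^3)^{-T-1}$.

Consider one operation of the program at $t_0$, and change its operands by at most $\delta\le1/(2H)$. A sum or difference changes by at most $2\delta$, and a product by at most $3H\delta$. A divisor keeps absolute value at least $1/(2H)$, so a quotient changes by at most $4H^3\delta$. By induction, the program runs at $t_1$ without a division by zero, and

$$
|q_j(t_1)-q_j(t_0)|\le(4H^3)^j\eta\le\frac1{2H}\qquad\text{for all }j .
$$

Every nonzero quantity thus keeps its sign. If $j<l$ and $q_j(t_0)=0$, the minimality of $l$ makes $f_j$ identically zero, so $q_j(t_1)=0$ as well.

Therefore $I(\rho,t_1)$ matches the first $l-1$ signs. This instance has size $T^{O(c)}$. By $c$-boundedness, its entries and the quantities $q_1(t_1),\dots,q_l(t_1)$ have total size

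$$
T^{O(c^2)}. \tag{6}
$$

Call the outcome $(\rho,n)$ *good* if $\rho$ is generic and $q_l(t_1)\ne0$. Since $f_l$ has at most $2^T$ roots, the outcome is good with probability at least $11/12$.

*Step 3: prime factors.* Fix a good outcome and an odd prime $p$ such that $t_1\equiv s_J(\rho)\pmod p$ for some $J$. We claim that $p$ divides the numerator or denominator of a nonzero number counted in (6).

Suppose not. Then the first $l$ steps reduce modulo $p$ to a computation over $\mathbb F_p$ that has no division by zero and ends with $q_l\ne0$. By (4),

$$
P_l\big(I(\rho,t_1)\big)\not\equiv0\pmod p .
$$

However, $I(\rho,t_1)$ and $I(\rho,s_J(\rho))$ are congruent entry by entry, and the integer polynomial $P_l$ vanishes at the latter by (5). This contradiction proves the claim.

By Lemma 2, for each odd prime $p\le D$, the outcome is good and satisfies such a congruence with probability at least $1/6-1/12=1/12$. Averaging gives a good outcome for which the total size in (6) is at least

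$$
\frac1{12}\sum_{2<p\le D}\log_2p .
$$

For $D\ge3$, this is $\Omega(D)$ by Chebyshev's estimate. Hence $D\le T^{O(c^2)}$. The case $D=2$ is immediate from $T\ge2$. $\square$

Propositions 1 and 2 now give our main result for flows.

**Corollary 1.** *Consider algorithms that perform at most $T$ operations and whose numbers have size at most $(TL)^c$, for a fixed $c$. Deciding COST for $k$ commodities on two parallel arcs requires $T\ge2^{\Omega(k)}$. Deciding LOAD for $2k$ commodities on $O(kd)$ arcs requires $T\ge d^{\Omega(k)}$. In particular, neither problem has a strongly polynomial algorithm.*

The second bound also excludes an algorithm for LOAD with $F(k)m^c$ operations and numbers of size $F(k)L^c$, for any function $F$. To see this, fix $k$ large in terms of $c$ and let $d$ grow.

### 3.3 Numbers of unrestricted size

A real-number algorithm can create long numbers by repeated squaring, so counting digits no longer suffices. The critical test nevertheless yields short programs for objects that are believed not to have them.

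**Theorem 2.** *Suppose that a problem has a $(k,d)$-family and a certificate system of length $T$ with constants from a finite set $\Xi\subset\mathbb R$. Then there are a nonzero polynomial $f\in\mathbb Z[t]$ with at least $D=d^k$ integer roots and a nonzero multiple $Z$ of $D!$ such that*

$$
\tau(f),\ \tau(Z)\ \le\ (CT)^{c_1}.
$$

*Here $c_1$ is absolute and $C$ depends only on $\Xi$.*

*Proof.* We first remove the real constants by a standard method (compare [3, Chapter 7]). Write $\mathbb Q(\Xi)=\mathbb Q(\omega)(\zeta)$, where $\omega$ is a transcendence basis and $\zeta$ is a primitive element. After scaling $\zeta$, we may assume that its monic minimal polynomial, of degree $r$, has coefficients in $\mathbb Z[\omega]$. By prepending a bounded number of steps, we may take the constants of the programs to be $0,1,\omega,\zeta$.

Apply Lemma 1 at a rational generic point. It gives a numerator $P$ that satisfies (5) and for which $P(I(\rho,t))$ is not identically zero. Expand

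$$
P=\sum_{j=0}^{r-1}P^{(j)}\zeta^j ,
$$

where each $P^{(j)}$ is an integer polynomial in $\omega$ and the inputs. Working in these $r$ coordinates computes every $P^{(j)}$ without division in $O(T)$ operations, with a constant depending on $\Xi$.

The products of a monomial in $\omega$ with one of $1,\zeta,\dots,\zeta^{r-1}$ are linearly independent over $\mathbb Q$, and $I$ has rational coefficients. Hence each $P^{(j)}$ satisfies (5) with $\omega$ regarded as indeterminates. At least one of them, say $R$, has $R(\omega,I(\rho,t))\not\equiv0$.

Now choose $\omega$, $\rho$, and a number $t_1$ with independent uniform entries in $\{1,\dots,M\}$. By the Schwartz-Zippel bound, there is an $M\ge D$ with $\log M=O(T)$ such that the following all hold with probability at least $11/12$:

- no denominator of $\Phi$ or $\phi$ vanishes at $\rho$;
- the $D$ integers $s_J(\rho)$ are distinct;
- $R(\omega,I(\rho,t_1))\ne0$.

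Call such an outcome good. The table $\rho$ need not lie in $U$, since only the identity (5) will be used.

For a good outcome, $\Phi(\rho)$ and $\phi(\rho)$ consist of rational numbers of size polynomial in $T$. Any integer can be built from $1$ in a number of operations linear in its size. Run the program for $R$ on numerator-denominator pairs, keeping $t$ as an indeterminate. The resulting numerator $f\in\mathbb Z[t]$ is a nonzero integer multiple of $R(\omega,I(\rho,t))$, and $\tau(f)$ is polynomial in $T$. By (5), all $D$ integers $s_J(\rho)$ are roots of $f$. This proves the first assertion.

For the second, $f(t_1)$ is a nonzero integer, and it is divisible by $p$ whenever $t_1\equiv s_J(\rho)\pmod p$. By Lemma 2, for each prime $p\le D$, the outcome is good and $p\mid f(t_1)$ with probability at least $1/12$. So, for any set of primes up to $D$, some good outcome covers at least a twelfth of them.

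Repeating this choice $O(\log D)$ times and multiplying the values gives a nonzero integer divisible by every prime up to $D$. Square it $\lceil\log_2D\rceil$ times. Every prime has exponent at most $D$ in $D!$, so the result $Z$ is a multiple of $D!$. Since $\log_2D\le T$, the bound on $\tau(Z)$ follows. $\square$

**Corollary 2.** *If the factorial hypothesis holds, neither COST nor LOAD has a real-number algorithm with polynomially many operations. If the $\tau$-conjecture holds, there is a $\gamma'>0$ such that real-number algorithms need $\Omega(2^{\gamma'k})$ and $\Omega(d^{\gamma'k})$ operations, respectively, in the two settings of Corollary 1.*

*Proof.* Given $n$, take $d=2$ and $k=\lceil\log_2n\rceil$. A polynomial algorithm would give a nonzero multiple of $(2^k)!$, and hence of $n!$, with $\tau\le(\log n)^{O(1)}$. Under the $\tau$-conjecture, Theorem 2 gives $d^k\le\big(1+(CT)^{c_1}\big)^a$. $\square$

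### 3.4 Subproblem solvers and square roots

The methods of [1, 7] call a quadratic programming solver repeatedly. Suppose that an algorithm may write down a linear or convex quadratic program and receive a basic solution of its Karush-Kuhn-Tucker (KKT) system. It pays one operation per number written or received. We require it to be correct, and to meet its bounds, whichever basic solution is returned.

**Corollary 3.** *Corollaries 1 and 2 remain valid for algorithms with such a solver.*

*Proof.* In an accepting run, replace each call by Gaussian elimination on the returned basis, with the pivots recorded, followed by evaluation of all KKT conditions. This gives a certificate of length $T^{O(1)}$.

If another instance matches the signs through the end of a call, the recorded basis is a valid solver response for that instance too. The certificate is therefore sound. An instance matching an initial segment of the signs likewise has a valid run up to the current call, so the data of that call obey the algorithm's size bound. The entries arising in Gaussian elimination are ratios of minors of those data. In the setting of Corollary 1 the system is thus $O(c)$-bounded. Theorems 1 and 2 now apply. $\square$

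Square roots at unit cost make the instances of Proposition 1 easy. The bound for LOAD withstands a limited number of them.

**Corollary 4.** *Assume the $\tau$-conjecture. There is an $\varepsilon>0$ such that LOAD with $2k$ commodities on $O(kd)$ arcs requires $\Omega(d^{\varepsilon k})$ operations, even for real-number algorithms that may take $\varepsilon k\log_2d$ square roots.*

*Proof.* Suppose that every run takes at most $n$ square roots. In runs that reach an $n$th root $\sqrt w$, represent each later number as a quotient of two expressions $x+y\sqrt w$. The sign of such an expression is determined by the signs of $x$, $y$, and $x^2-y^2w$. This removes the root and multiplies the operation count by at most an absolute constant $C_0$.

Removing all the roots turns $T$ operations into at most $C_0^nT$. By Corollary 2, $C_0^nT=\Omega(d^{\gamma'k})$. The claim follows for small enough $\varepsilon$. $\square$

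Evaluating the objective of (1) takes only $2k$ square roots. For large $d$, the difficulty of LOAD therefore does not come from evaluating the objective.

## 4 GENERALIZATION TO CONE PROGRAMS AND CUBIC ARC COSTS

Section 3 used nothing about flows beyond the existence of a symmetric family. We now apply it to four other problems. The last has a single commodity and belongs to the generalized class of objectives considered in [7].

**Theorem 3.** *In the model of Section 2.1, none of the following has a strongly polynomial algorithm:*

1. *feasibility of a system of convex quadratic inequalities;*
2. *second-order cone feasibility;*
3. *semidefinite feasibility;*
4. *deciding whether a given arc is empty in an optimal single-commodity flow on parallel arcs, with polynomial costs of degree at most three that are convex for nonnegative flows.*

*With $O(k)$ variables and numbers of polynomial size, each requires $2^{\Omega(k)}$ operations. For real-number algorithms, each requires $2^{\Omega(k)}$ operations under the $\tau$-conjecture, and has no polynomial operation bound under the factorial hypothesis. These statements remain valid with the solver of Section 3.4.*

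*Proof.* It suffices to give $(k,2)$-families. Use the box of Proposition 1, and put

$$
w_i=\tfrac14(\rho_{i1}-\rho_{i2})^2,\qquad
t'=t-\tfrac12\sum_i(\rho_{i1}+\rho_{i2}).
$$

These expressions are symmetric in each row. On the box, $t'\le\sum_i\sqrt{w_i}$ is equivalent to $t\le s(\rho)$. The system

$$
x_i^2\le w_i\quad(i=1,\dots,k),\qquad\sum_ix_i\ge t'
$$

is feasible exactly under this condition, which gives a family for problem 1. Problems 2 and 3 follow by writing $x_i^2\le w_i$ as

$$
\|(2x_i,\;w_i-1)\|_2\le w_i+1
\qquad\text{or}\qquad
\begin{pmatrix}w_i&x_i\\x_i&1\end{pmatrix}\succeq0 .
$$

For problem 4, take $k$ parallel arcs with costs $x^3/(3w_i)$ and one more with cost $x$. Let the demand be $t'$ and all capacities be $4k$. The demand lies between $2k-1$ and $3k+1$ when $|t-s(\rho)|\le1$, so the instance is valid. The marginal cost of arc $i$ reaches one at flow $\sqrt{w_i}$. By the KKT conditions, the last arc is empty exactly when $t'\le\sum_i\sqrt{w_i}$. $\square$

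For problem 4, the degree cannot be lowered, since separable convex quadratic flows have a strongly polynomial algorithm [20]. For problem 1, a feasible point can be checked in polynomially many operations. The proof therefore also shows that either Shub-Smale statement implies $\mathrm P\ne\mathrm{NP}$ over the real numbers. The original conclusion in [15] was for the complex numbers.

## 5 CONCLUSION

This paper showed that, for algorithms based on field operations and comparisons, strong polynomiality does not extend from mean-variance flows to mean-standard deviation flows with many commodities. The same holds for second-order cone and semidefinite feasibility. The obstruction applies to yes-or-no questions and persists with exact linear and quadratic programming solvers. It is unconditional when intermediate numbers have polynomial size, and it follows from the Shub-Smale conjectures when they do not.

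The results do not give a superpolynomial bound for the single-commodity MSDMCF problem, and they do not concern approximate solutions. Nor do they settle the complexity of any of these problems in the bit model. The proofs use the continuity of field operations, so they do not cover rounding or access to numerators and denominators. The main question left open is whether LOAD remains hard when square roots may be taken without limit.

## APPENDIX

We construct the box used in Proposition 2. Write

$$
r_1=\tfrac15+\delta_1,\qquad r_j=z_j+\delta_j\quad(2\le j\le d),
$$

where $0<\delta_j\le\epsilon\le1/2$ for all $j$. Then $0<r_1<1$. Substitute $\nu_1=c_1$ and $\nu_e=c_e/\delta_e^2$ for $2\le e\le d$. System (2) becomes $W(\delta)\nu=\psi(\delta)$, where

$$
\psi_j=\frac{9}{4(r_j-2)^2},\qquad W_{j1}=\frac1{(r_j+1)^2},
$$

and, for $e\ge2$,

$$
W_{ee}=1,\qquad W_{je}=\frac{\delta_e^2}{(r_j-z_e)^2}\quad(j\ne e).
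$$

These formulas extend to $\delta=0$, and every expression squared in a denominator has absolute value at least $1/2$.

The matrix $W(0)$ agrees with the identity outside its first column. That column has first entry $25/36$, and its other entries are at most $1/49$. Hence $\|W(0)^{-1}\|_\infty\le2$. The solution at $\delta=0$ has $\nu_1=1$ and, for $j\ge2$,

$$
1>\nu_j=\frac{9}{4(j+8)^2}-\frac1{(j+5)^2}
\ \ge\ \Big(\frac94-\frac{100}{49}\Big)\frac1{(j+8)^2}
\ >\ \frac1{5(d+8)^2}.
$$

Passing from $0$ to $\delta$ changes each entry of $W$ and $\psi$ by $O(\epsilon)$. Thus $\|W(\delta)-W(0)\|_\infty=O(d\epsilon)$. When $d\epsilon$ is sufficiently small, $W(\delta)$ is invertible and the solution changes by $O(d\epsilon)$ in the maximum norm.

Take $\epsilon=\epsilon_0d^{-3}$ for a sufficiently small absolute constant $\epsilon_0$. Then every $\nu_j$, and hence every $c_j$, is positive. Each of the resulting intervals for the $r_j$ contains a closed subinterval of positive length with dyadic endpoints of size $O(\log d)$. Their product is the required box for one row, and $U$ is the product of $k$ copies.
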